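# Minimax Plug-in Bandwidth for Local Linear Regression with Dependent Regressors and Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data, Yang and Tschernig (1998) give a plug-in estimator of the asymptotically optimal bandwidth of $d$-variate local linear regression with relative error $O_p(n^{-2/(d+6)})$. We find the best possible rate when the regressors may be serially dependent and their support is unknown. Dependence is measured by an effective sample size $N\le n$. If the regression function has four bounded derivatives, the design density has two, and the variance function is bounded, the minimax rate is
$$n^{-1/3}+N^{-1/2}+N^{-4/(d+4)}.$$
One plug-in bandwidth attains this rate, with no logarithmic loss, without knowing $N$ or the support. For independent data the rate is $n^{-\min\{1/3,\,4/(d+4)\}}$. A two-parameter range of smoothness classes is also settled. We assume stationary, absolutely regular data, martingale difference errors with bounded conditional fourth moments, and a design density bounded below on a compact set of positive reach with an interior ball condition. Smoothness and nondegeneracy bounds are taken as known.

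*Keywords:* ADAPTATION, AUTOREGRESSION, BANDWIDTH SELECTION, BOUNDARY EFFECT, FUNCTIONAL ESTIMATION, LAPLACIAN, MINIMAX RATE

## 1. INTRODUCTION

A plug-in bandwidth is only as accurate as the functional estimates inserted into it. For univariate local linear regression, Ruppert, Sheather and Wand (1995) obtain the relative rate $n^{-2/7}$. Fan and Huang (1999) obtain $n^{-2/7}$ and $n^{-2/5}$ for a pre-asymptotic selector with cubic and quintic pilot fits, and Huang and Fan (1999) study the underlying quadratic functionals. In $d$ dimensions, Theorem 2.1 of Yang and Tschernig (1998) gives the rate $n^{-2/(d+6)}$ for independent data; see also Yang and Tschernig (1999). They remark that their functional estimates extend to geometrically mixing autoregressions. Bandwidth choice under stronger dependence is studied by Hall, Lahiri and Polzehl (1995) for dependent errors, and by Hall, Lahiri and Truong (1995) for density estimation. We know of no earlier work that determines how dependence among the regressors and an unknown boundary limit multivariate bandwidth selection.

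Consider a stationary sequence
$$Y_i=f(X_i)+g(X_i)\epsilon_i,\qquad X_i\in\mathbb R^d,\quad i=1,\dots,n, \tag{1.1}$$
where the $\epsilon_i$ are martingale differences with conditional variance one. The regressors may depend on past errors, so autoregression is included. Observations with $X_i$ outside a known closed set $Q$ are screened off; $Q=\mathbb R^d$ means no screening. Within $Q$, the design has density $p$ on an unknown compact support $S$. For a product kernel with univariate factor $K$ of variance $\sigma_K^2$, the target is that of Yang and Tschernig:
$$h_{opt}=\left\{\frac{d\|K\|_2^{2d}B}{n\sigma_K^4C}\right\}^{1/(d+4)},\qquad B=\int_Sg^2,\qquad C=\int_S(\Delta f)^2p . \tag{1.2}$$
All our results concern (1.2), rather than the exact minimizer of a finite sample risk.

We say that the design has effective sample size $N\in[1,n]$ if
$$\operatorname{var}\Big\{\sum_{i=1}^k\phi(X_i)\Big\}\le \frac nN\,k\,E\phi^2(X_1),\qquad k\le n, \tag{1.3}$$
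for every bounded $\phi$ vanishing off $S$. Independent data have $N=n$.

There are three difficulties. The integrals in (1.2) run up to an unknown boundary, with no smooth weight to taper them. Under feedback one cannot condition on the design, and (1.3) controls only second moments. Finally, the correct pilot bandwidths depend on the unknown $N$. We deal with these by using kernels supported in cones learned from the data, products of estimates from separated blocks, and a truncated sum of increments over pilot scales.

Several ingredients are borrowed. Inward pointing kernels on known domains appear in Bertin, El Kolei and Klutchnikoff (2018). The small bias of twicing kernels is studied by Newey, Hsieh and Robins (2004). Second order corrections and separately fitted, undersmoothed pilots follow Robins et al. (2008), Newey and Robins (2018) and McClean et al. (2024). The blocking argument is as in Yu (1994), and comparison of estimates across scales goes back to Lepski (1990).

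Section 2 states the upper and lower bounds. Section 3 constructs the estimators of $B$ and $C$, Section 4 gives examples, and Section 5 concludes. The assumptions are listed in the Appendix, followed by the proofs.

## 2. A PLUG-IN BANDWIDTH

Let $f$ and $p$ have Hölder smoothness $s$ and $\gamma$, where throughout
$$s\ge3,\qquad 1\le\gamma\le\min\Big\{s-2,\ \frac{s(s-1)}{s+2}\Big\}. \tag{2.1}$$
This includes Yang and Tschernig's case $(s,\gamma)=(4,2)$, the case $(3,1)$, and every pair with $1\le\gamma\le s-3$.

Let $\mathcal P_{n,N}$ be the class of laws satisfying Assumptions (A1) to (A4) with a constant $L$. These drop independence and continuity of $g$. They also contain conditions that Yang and Tschernig do not list: $S$ is compact and regular, $p$, $B$ and $C$ are bounded below, and the errors have fourth moments.

Let $\beta(k)$ be the coefficient of absolute regularity. It is the total variation distance between the joint law of $(X_i,Y_i)_{i\le0}$ and $(X_i,Y_i)_{i\ge k}$ and the product of their laws. Put $m=\lfloor n/24\rfloor$ and
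$$r=r_{n,N}=\max\Big\{n^{-\frac{s-1}{2s+1}},\ \ n^{-\frac{4(s-2)}{4s+d}},\ \ N^{-\frac12},\ \ N^{-\frac{2\gamma}{2\gamma+d}}\Big\}. \tag{2.2}$$

Our bandwidth $\hat h$ is (1.2) with $B$ and $C$ replaced by the estimates defined in (3.7), each projected onto $[1/L,\ d^2L^2(2L)^d]$. It uses $s,\gamma,L$ and $Q$, but not $S$, $N$ or $\beta(\cdot)$.

**Theorem 2.1** *Assume (2.1). There is a constant $c=c(d,s,\gamma,L)$ such that, for all $n\ge24$, $1\le N\le n$, $P\in\mathcal P_{n,N}$ and $\lambda>0$,*
$$P\Big(\Big|\frac{\hat h}{h_{opt}}-1\Big|>\lambda r\Big)\le\frac c\lambda+11\beta(m),\qquad E\Big|\frac{\hat h}{h_{opt}}-1\Big|\le c\{r+\beta(m)\}.$$
*In particular, $(\hat h-h_{opt})/h_{opt}=O_p(r_{n,N})$ whenever $\beta(m)\to0$, however slowly.*

The rate cannot be improved, even when $S$ and $N$ are known.

**Theorem 2.2** *Assume (2.1), let $Q\supset[0,1]^d$, and let $L$ be sufficiently large. There are $c'>0$ and $N_0$ such that, for all $N_0\le N\le n$ and every selector $\tilde h$,*
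$$\sup_{P\in\mathcal P_{n,N}}P\Big(\Big|\frac{\tilde h}{h_{opt}}-1\Big|\ge c'r\Big)\ge\frac14 .$$
*This remains true when the supremum is restricted to laws with $S=[0,1]^d$, continuous $g$, i.i.d. Gaussian errors independent of the design, and $\beta(k)\le e^{-kN/n}$.*

For these laws $\beta(m)\le e^{-N/48}$. The two theorems therefore give the following.

**Corollary 2.1** *Under the conditions of Theorem 2.2, for $N$ sufficiently large, the minimax expected relative error over $\{P\in\mathcal P_{n,N}:\beta(m)\le N^{-1/2}\}$ has exact order $r_{n,N}$. For $(s,\gamma)=(4,2)$ this order is*
$$n^{-1/3}+N^{-1/2}+N^{-4/(d+4)}.$$

The simplification holds because $8/(d+16)\ge\min\{1/3,\,4/(d+4)\}$.

Each term of (2.2) has its own source. The first comes from the normal derivative of $f$ at the boundary. The second is the familiar rate for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The third is the cost of averaging over the design. The fourth is the cost of integrating a rough $g^2$ when $p$ is unknown, and has the form found by Robins et al. (2008, 2009) for doubly robust functionals. Dependence affects only the last two.

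## 3. ESTIMATION OF THE FUNCTIONALS

For $k=0,\dots,11$, block $k$ consists of the observations with $2km<i\le(2k+1)m$. Write
$$\mathbb P_k\Psi=m^{-1}\sum_{i\in\text{block }k}\Psi(X_i,Y_i)\,1(X_i\in Q).$$
Closed balls are denoted by $\mathcal B(x,t)$. Constants $c$, and those implied by $\lesssim$, depend only on $d,s,\gamma,L$.

We first use block 0 to find inward directions. Put $\kappa=1/L$, $R=\kappa^2/250$ and $\tau=\kappa R/4$. Cover $\mathcal B(0,L)$ by finitely many disjoint half-open cubes $I_j$ with centres $z_j$ and diameter $\tau$, and let $S_j=S\cap I_j$. Fix a finite $\tau$-net $\mathcal V\subset\mathcal B(0,R)$ of $\mathcal B(0,R)$.

Call $v\in\mathcal V$ *acceptable* for $I_j$ if every point of $\mathcal B(z_j+v,3\tau)$ lies within $\tau/2$ of some $X_i\in Q$ in block 0. Let $v_j$ be the first acceptable vector, or a fixed element of $\mathcal V$ if there is none.

**Lemma 3.1** *Under (A1) to (A4), there is an event $\mathcal E$ determined by block 0, with $P(\mathcal E^c)\lesssim1/N$, on which, for every $j$,*
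$$x+tz\in S\quad\text{for all }x\in S_j,\ z\in\mathcal B(v_j,\tau),\ 0\le t\le1, \tag{3.1}$$
$$\operatorname{vol}\{S_j\,\triangle\,(S_j+u)\}\lesssim|u|\quad\text{for all }u\in\mathbb R^d. \tag{3.2}$$

Let $\ell=\lceil s\rceil-1$. For each $v\in\mathcal V$ fix a smooth function $M_v$, supported in $\mathcal B(v/2,\tau/2)$, such that $\int M_v\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $\ell$. A bump function times a suitable polynomial will do. At points $x\in I_j$ we use
$$M=M_{v_j},\qquad H=2M-M*M,\qquad H_b(u)=b^{-d}H(u/b),\qquad G_b=\Delta H_b ,$$
with the index $j$ suppressed. By (3.1), $H_b(\cdot-x)$ and $G_b(\cdot-x)$ are supported in $S$ whenever $x\in S$ and $b\le1$.

Define the exponents
$$\nu=\max\Big\{2,\,1+\frac d{2\gamma}\Big\},\quad \mu=\max\Big\{\nu,\ \frac{2s+1}{s-1},\ \frac{4s+d}{4s-8}\Big\},\quad \alpha=\frac{\nu s}{2s+d},\quad\omega=\frac\nu{2\nu-2},$$
so that $r=\max(n^{-1/\mu},N^{-1/\nu})$. For a trial accuracy $\rho\in(0,1]$, set
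$$a=\rho^{\alpha/s},\quad b_0=\rho^{1/(2\gamma)},\quad b_B=\rho^{1/\gamma},\quad b_C=\rho^{\omega/\gamma},\quad h_1=\rho^{1/(s-1)},\quad h_2=\rho^{1/(2s-4)}.$$
Note that $h_1\le h_2$.

For $x\in I_j$, fit a polynomial of degree $\ell$ by least squares to the observations of block 1 with $X_i\in x+a\mathcal B(v_j,\tau)$. Let $\tilde f(x)$ be its value at $x$, projected onto $[-L,L]$. Set $\tilde f(x)=0$ if the fit is not unique or $x$ lies in no cube.

Let $\hat p_{k,b}(x)=\mathbb P_kH_b(X-x)$, and let $\tilde p_k$ be $\hat p_{k,b_0}$ projected onto $[1/L,L]$. We estimate $1/p$ and $\int\phi f$ by
$$\hat W_b=\frac{\tilde p_2+\tilde p_3-\hat p_{4,b}}{\tilde p_2\tilde p_3},\qquad \hat F(\phi)=\int\phi\tilde f+\mathbb P_5\big[\phi(X)\{Y-\tilde f(X)\}\hat W_{b_C}(X)\big]. \tag{3.3}$$
The Laplacian is estimated by
$$\hat D_\eta(x)=\hat F\{G_\eta(\cdot-x)\}. \tag{3.4}$$
A prime marks the same construction with blocks 6 to 10 in place of blocks 1 to 5. Define
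$$\hat B_\rho=\mathbb P_{11}\big[\{Y-\tilde f(X)\}\{Y-\tilde f'(X)\}\hat W_{b_B}(X)\big], \tag{3.5}$$
$$\hat C_\rho=\mathbb P_{11}\big[\{2\hat D_{h_1}(X)-\hat D_{h_2}(X)\}\hat D'_{h_2}(X)\big]. \tag{3.6}$$
The small bandwidth $h_1$ reduces the bias caused by the boundary. It occurs in only one factor of (3.6), which keeps the variance of the product under control.

Let $E^*$ denote expectation when the twelve blocks are made independent, each keeping its own law, conditionally on an outcome of block 0 in $\mathcal E$.

**Theorem 3.1** *Under (2.1) and (A1) to (A4), there is a constant $A=A(d,s,\gamma,L)$ such that, for all $r\le\rho\le1$,*
$$E^*\big(|\hat B_\rho-B|-A\rho\big)_+^2+E^*\big(|\hat C_\rho-C|-A\rho\big)_+^2\lesssim r^2 .$$

If $N$ is known, one may take $\rho=r$. Otherwise let $\rho_l=2^{-l}$, write $[x]_t$ for the projection of $x$ onto $[-t,t]$, and put
$$\hat B=\hat B_{\rho_0}+\sum_{l=1}^{\lceil\log_2n\rceil}\big[\hat B_{\rho_l}-\hat B_{\rho_{l-1}}\big]_{4A\rho_l}. \tag{3.7}$$
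Define $\hat C$ in the same way. Scales that are too fine for the data then contribute only the tail of a geometric series.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, $E^*|\hat B-B|+E^*|\hat C-C|\lesssim r$.*

## 4. EXAMPLES

**Independent data.** For $(s,\gamma)=(4,2)$, the exponents of $1/n$ compare as follows.

| $d$ | 1 | 2 | 4 | 8 | 12 |
|---|---|---|---|---|---|
| Yang and Tschernig | 2/7 | 1/4 | 1/5 | 1/7 | 1/9 |
| Minimax | 1/3 | 1/3 | 1/3 | 1/3 | 1/4 |

The minimax exponent does not depend on the dimension until $d$ exceeds 8. The uniform design on a four-dimensional cube used in their simulations satisfies our design assumptions. For $(s,\gamma)=(3,1)$ the exponent is $\min\{2/7,\ 4/(d+12),\ 2/(d+2)\}$. This is still at least $2/(d+6)$, although both $f$ and $p$ have one derivative fewer.

**Nonlinear autoregression.** Let $X_i=(Y_{i-1},\dots,Y_{i-d})$ with i.i.d. Gaussian errors. Suppose that $f$ and $g$ have finite Hölder norms of orders $s$ and $\gamma$ on $\mathbb R^d$, that $\inf g>0$, and that $Q$ is a cube on which $\Delta f$ is not identically zero.

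The $d$-step transition density is a product of normal densities. Uniformly in the starting point, it is bounded below and $\gamma$-Hölder near $Q$, and the stationary density inherits both properties. Doeblin's condition makes $\beta(k)$ and the maximal correlations decay geometrically. Hence $N\asymp n$, and for the stationary process $\hat h$ attains the rate for independent data.

**Long memory.** Let $\varrho_k$ be the maximal correlation of $X_0$ and $X_k$. Then (1.3) holds with $n/N=\min\{n,\,1+2\sum_{1\le k<n}\varrho_k\}$. Thus $\varrho_k=O(k^{-\zeta})$ with $0<\zeta<1$ permits $N\asymp n^\zeta$.

For $(s,\gamma)=(4,2)$, Corollary 2.1 shows exactly when dependence leaves the minimax rate unchanged. The condition is $N\gtrsim n^{2/3}$ for $d\le4$, $N\gtrsim n^{(d+4)/12}$ for $4\le d\le8$, and $N\asymp n$ for $d\ge8$.

## 5. CONCLUSION

Over the smoothness range (2.1), we have determined the minimax accuracy of estimating the bandwidth (1.2) as a function of both the sample size and the effective sample size of the design. Within our class of models, ignorance of the support and of the strength of dependence costs only a constant factor.

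The construction is designed for its rate. It splits the sample heavily, and we make no claim about its performance in small samples. Adaptation to $s$ and $\gamma$, and the rates outside (2.1), are not treated here.

## APPENDIX

The Hölder norm of order $t$ is the sum of the sup norms of all derivatives up to order $\lceil t\rceil-1$ and of the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the highest ones. A closed set has reach at least $\kappa$ if every point at distance less than $\kappa$ from it has a unique nearest point in it. Fix $L\ge2$ and $\kappa=1/L$.

**(A1)** The law of $X_1$ restricted to $Q$ has density $p1_S$. The set $S\subset Q\cap\mathcal B(0,L)$ is compact and has reach at least $\kappa$. For $x\in S$ and $0<t\le\kappa$, the set $S\cap\mathcal B(x,t)$ contains a ball of radius $\kappa t$.

**(A2)** On $S$, $f$ and $p$ agree with functions on $\mathbb R^d$ whose Hölder norms of orders $s$ and $\gamma$ are at most $L$. On $S$, $p\ge1/L$ and $|g|\le L$. Also $B,C\ge1/L$.

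**(A3)** The sequence $(X_i,\epsilon_i)_{i\in\mathbb Z}$ is strictly stationary. With $\mathcal F_i=\sigma(X_j,\,j\le i;\ \epsilon_j,\,j<i)$, one has $E(\epsilon_i|\mathcal F_i)=0$, $E(\epsilon_i^2|\mathcal F_i)=1$ and $E(\epsilon_i^4|\mathcal F_i)\le L$.

**(A4)** Inequality (1.3) holds.

Every convex body and every compact $C^2$ domain meets the geometric conditions of (A1) for large $L$. In the proofs, $f$ and $p$ denote the extensions in (A2).

For bounded $\phi$, (A4) and the orthogonality of martingale differences give
$$\operatorname{var}(\mathbb P_k\phi)\lesssim\frac1N\int_S\phi^2,\qquad E(\mathbb P_k[\phi\epsilon])^2+E(\mathbb P_k[\phi(\epsilon^2-1)])^2\lesssim\frac1n\int_S\phi^2. \tag{A.1}$$
Under $E^*$, these bounds also apply conditionally when $\phi$ is built from other blocks.

**Proof of Lemma 3.1.** Take a $\tau/4$-net of $S$ of bounded size. By (A1) and (A2), the part of $S$ within $\tau/4$ of any net point has probability bounded below. Let $\mathcal E$ be the event that each such part contains a point of block 0, and that all points of block 0 in $Q$ lie in $S$. Chebyshev's inequality and (A.1) give $P(\mathcal E^c)\lesssim1/N$.

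Work on $\mathcal E$. There is nothing to prove if $S_j$ is empty, so let $x_0\in S_j$. By (A1), some ball $\mathcal B(y_0,4\tau)$ lies in $S\cap\mathcal B(x_0,R)$. Then $|y_0-z_j|\le R$, so some $v\in\mathcal V$ has $\mathcal B(z_j+v,3\tau)\subset S$. This $v$ is acceptable, and therefore so is the selected $v_j$.

Suppose that (3.1) fails at $u=x+tz\notin S$. Then $t>0$, and $|z|\le2R<\kappa$. Let $\pi$ be the point of $S$ nearest to $u$, and let $w=(u-\pi)/|u-\pi|$. For a set of reach at least $\kappa$, Theorem 4.8(7) of Federer (1959) gives
$$\langle w,y-\pi\rangle\le|y-\pi|^2/(2\kappa)\qquad\text{for all }y\in S.$$
The point $x+z+\tau w$ lies in $\mathcal B(z_j+v_j,3\tau)$, so it is within $\tau/2$ of some $y\in S$. We have $|x-\pi|\le2|x-u|\le4tR$ and $|y-\pi|\le6R$. Hence
$$0<\langle w,u-\pi\rangle\le(1-t)\langle w,x-\pi\rangle+t\{\langle w,y-\pi\rangle-\tau/2\}\le t\Big(\frac{26R^2}\kappa-\frac{\kappa R}8\Big)<0 .$$
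This contradiction proves (3.1).

For $u=tz$ as in (3.1), the set $(S_j+u)\setminus S_j$ is contained in $(I_j+u)\setminus I_j$, whose volume is $O(|u|)$. The opposite difference $S_j\setminus(S_j+u)$ has the same volume as $(S_j+u)\setminus S_j$. So (3.2) holds for these $u$. Any $u$ with $0<|u|\le\tau$ is the difference $t(v_j+u/t)-tv_j$ of two such vectors, with $t=|u|/\tau$, and the triangle inequality applies. For $|u|>\tau$, (3.2) is trivial. Q.E.D.

**Lemma A.1** *Assume (2.1), and put $w_l=\rho^\mu h_l^{-d-4}$ for $l=1,2$. For $0<\rho\le1$:*

*(i) $\rho^\nu b_0^{-d}\le\rho$, $\quad\rho^{2\nu}b_B^{-d}\le\rho^2$, $\quad\rho^\nu b_C^{-d}\le1$;*

*(ii) $\rho^{2\alpha}\le\rho$, $\quad\rho^{2\alpha+\nu}\le\rho^\mu$, $\quad\rho^{\alpha+\omega}\le h_1^s$;*

*(iii) each of $\rho^\mu h_1^{-3}$, $\ \rho^\mu w_2\max(h_1^{-3},h_2^{-4})$ and $\rho^\nu\max(1,w_1,w_1w_2)$ is at most $\rho^2$.*

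**Proof.** Part (i) follows from $d\le2\gamma(\nu-1)$.

For (ii), let $y=1/\omega\in[1,2)$. Since $\gamma\le s-2$, we have $2s+d\le2\nu(s-y)$. Thus
$$2\alpha\ge\frac s{s-y}\ge\max\Big\{1,\frac3{s-1}\Big\},\qquad 2\alpha+\nu=\frac{\nu(4s+d)}{2s+d}\ge\frac{4s+d}{2s-2}\ge\frac{4s+d}{4s-8}.$$
Together with $\nu\ge2$, these give the first two claims. The third follows from
$$\alpha+\omega\ge\frac12+\frac y{2(s-1)}+\frac1y=\frac s{s-1}+\frac{2-y}2\Big(\frac1y-\frac1{s-1}\Big)\ge\frac s{s-1}.$$

In (iii), the bounds on $\rho^\mu h_1^{-3}$ and $\rho^\nu$ hold by definition. Since $(s-1)(\mu-1)\ge s+2$ and $\mu\ge\nu$,
$$(s-1)(\mu+\nu-2)-4\ge(s-1)(\nu-1)\Big(1+\frac{s-2}{s+2}\Big)\ge2\gamma(\nu-1)\ge d .$$
This says that $\rho^\nu w_1\le\rho^2$.

Now put $t=s-2$, so that $2t\mu\ge2t\nu\ge2t+d$ and $4t\mu\ge4t+d+8$. If $t\ge2$, then $w_2\le1$ and $h_2^{-4}\le h_1^{-3}$, and the remaining claims follow.

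If $1\le t<2$, then $h_1^{-3}\le h_2^{-4}$ and $\rho^{2\mu}h_2^{-d-8}\le\rho^2$, which gives the second claim. With $k=2t/(t+1)\in[1,2]$, the bound $\rho^\nu w_1w_2\le\rho^2$ amounts to
$$2t\nu+4t\mu-4t\ge(d+4)(1+k).$$
The left side is at least $2t+d+\max(2d,d+8)\ge2t+d+kd+8(2-k)$. The last expression exceeds the right side by $2(t-2)(t-3)/(t+1)\ge0$. Q.E.D.

Fix $\rho\in[r,1]$ and put $\theta=r/\rho\le1$. Since $\mu,\nu\ge2$,
$$n^{-1}\le\theta^2\rho^\mu,\qquad N^{-1}\le\theta^2\rho^\nu. \tag{A.2}$$
Write $Z\preceq t$ if $E^*(|Z|-ct)_+^2\le(c\theta t)^2$ for a constant $c$. Equivalently, $|Z|\le ct(1+U)$, where $U\ge0$ is a function of $Z$ with $E^*U^2\le\theta^2$. The following rules are immediate from this form and Minkowski's inequality.

- $E^*Z^2\lesssim\theta^2t^2$ implies $Z\preceq t$, which in turn implies $E^*Z^2\lesssim t^2$.
- Bounds add for sums, and multiply for products of independent variables.
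- If $Z(x)\preceq t$ uniformly in $x$, then $\int|\psi Z|\preceq t\|\psi\|_1$ for nonrandom $\psi$.

In this notation, Theorem 3.1 asserts that $\hat B_\rho-B\preceq\rho$ and $\hat C_\rho-C\preceq\rho$.

Let $\delta=f-\tilde f$, and let $\bar W_b$ be $\hat W_b$ with $\hat p_{4,b}$ replaced by its mean.

**Lemma A.2** *Uniformly in $x\in S$ and $0<b\le1$,*
$$\delta(x)\preceq\rho^\alpha,\qquad 1-p(x)\bar W_b(x)\preceq\rho+b^\gamma,\qquad E^*\hat W_b^2(x)\lesssim1+\rho^\nu b^{-d}.$$
*For bounded $\psi$ built from blocks other than block 4,*
$$E^*\Big\{\int_S\psi(\hat W_b-\bar W_b)\Big\}^2\lesssim N^{-1}E^*\int_S\psi^2. \tag{A.3}$$

**Proof.** Let $x\in S_j$ and $Z=(X-x)/a$. Let $u(z)$ be the vector of monomials of degree at most $\ell$, multiplied by $1\{z\in\mathcal B(v_j,\tau)\}$. By (3.1), the matrix $\Gamma=a^{-d}\mathbb P_1[u(Z)u(Z)^T]$ has mean $\int u(z)u(z)^Tp(x+az)\,dz$. The eigenvalues of this mean lie between positive constants $c_1$ and $c_2$.

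By (A.1), the event $\|\Gamma-E^*\Gamma\|>c_1/2$ has probability $\lesssim(Na^d)^{-1}$. On that event we use $|\delta|\le2L$. Off it, Taylor's formula and the reproduction of polynomials by least squares give
$$|\delta(x)|\lesssim a^s+\big|a^{-d}\mathbb P_1[u(Z)g(X)\epsilon]\big| .$$
The last term has second moment $\lesssim(na^d)^{-1}$. Since $a^s=\rho^\alpha$ and $(Na^d)^{-1}\le\theta^2\rho^{2\alpha}$, the first claim follows.

The kernel $H$ reproduces the same polynomials as $M$. So on $S$ the estimate $\hat p_{k,b}$ has bias $O(b^\gamma)$, and by (A.1) its variance is $\lesssim(Nb^d)^{-1}$. This proves the third claim. With Lemma A.1(i) it also gives $\tilde p_k-p\preceq\rho^{1/2}$. The second claim now follows from
$$1-p\bar W_b=\Big(1-\frac p{\tilde p_2}\Big)\Big(1-\frac p{\tilde p_3}\Big)+\frac{p\,(E^*\hat p_{4,b}-p)}{\tilde p_2\tilde p_3}.$$

Given the other blocks, the integral in (A.3) is a centred average $\mathbb P_4\phi-\int_S\phi p$, where $|\phi|\lesssim|\psi1_S|*(b^{-d}1_{\mathcal B(0,b)})$. Apply (A.1) and Young's inequality. Q.E.D.

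**Lemma A.3** *There are a random function $e$ and a random finite signed measure $\xi$, both carried by $S$ and built from blocks 1 to 5, such that*
$$\hat F(\phi)=\int\phi f+\int\phi e+\xi(\phi)$$
*for bounded $\phi$ vanishing off $S$. Moreover, $e(x)\preceq h_1^s$ uniformly in $x$, and for every bounded $\phi$,*
$$E^*\xi(\phi)^2\lesssim\theta^2\rho^\mu\|\phi\|_2^2. \tag{A.4}$$

**Proof.** With $b=b_C$, put $e=\delta(p\bar W_b-1)1_S$ and
$$\xi(\phi)=\Big\{\mathbb P_5[\phi\hat W_b(\delta+g\epsilon)]-\int_S\phi\hat W_b\delta p\Big\}+\int_S\phi\delta p(\hat W_b-\bar W_b).$$
The identity follows by substitution in (3.3).

The two random factors of $e$ are independent, and $\omega\le1$. Hence $e\preceq\rho^{\alpha+\omega}\le h_1^s$. Also, $\delta$ is independent of $\hat W_b$, and $E^*\hat W_b^2\lesssim1$ by Lemmas A.1(i) and A.2. Thus (A.1) and (A.3) give
$$E^*\xi(\phi)^2\lesssim(n^{-1}+N^{-1}\rho^{2\alpha})\|\phi\|_2^2.$$
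Now use (A.2) and Lemma A.1(ii). Q.E.D.

**Proof of Theorem 3.1.**

*Step 1: the functional $B$.* The function $\psi=g^2+\delta\delta'$ is bounded on $S$ by a constant, and
$$(Y-\tilde f)(Y-\tilde f')=\psi+g(\delta+\delta')\epsilon+g^2(\epsilon^2-1).$$
By (A.1), Lemma A.2 and Lemma A.1(i),
$$E^*\Big(\hat B_\rho-\int_S\psi p\bar W_{b_B}\Big)^2\lesssim N^{-1}(1+\rho^\nu b_B^{-d})\lesssim\theta^2\rho^2 .$$
Furthermore,
$$\int_S\psi p\bar W_{b_B}-B=\int_S\psi(p\bar W_{b_B}-1)+\int_S\delta\delta'\preceq\rho+\rho^{2\alpha}.$$
Hence $\hat B_\rho-B\preceq\rho$.

*Step 2: reduction of $\hat C_\rho$ to integrals.* Fix $j$. Put $q=p1_{S_j}$, $D=\Delta f$ and $D_\eta(x)=\int H(u)D(x+\eta u)\,du$. Since $s\ge3$, the functions $D_\eta$ are uniformly bounded and Lipschitz, and $\|D_\eta-D\|_\infty\lesssim\eta^{s-2}$. For all $x\in\mathbb R^d$ define, using the kernel of cube $j$,
$$e_\eta(x)=\int G_\eta(y-x)e(y)\,dy,\qquad\xi_\eta(x)=\xi\{G_\eta(\cdot-x)\}.$$
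Integration by parts and Lemma A.3 give $\hat D_\eta=D_\eta+e_\eta+\xi_\eta$ on $S_j$. The function $\xi_\eta$ is smooth. Uniformly in $x$, for $l=1,2$,
$$e_{h_l}(x)\preceq h_1^{s-2},\qquad E^*\xi_{h_l}^2(x)\lesssim w_l,\qquad E^*\{\Delta\xi_{h_2}(x)\}^2\lesssim w_2h_2^{-4}. \tag{A.5}$$
The same bounds hold for the primed quantities, which are independent of the unprimed ones.

Let $\Phi=(2\hat D_{h_1}-\hat D_{h_2})\hat D'_{h_2}$. By (A.1), (A.5), Lemma A.1(iii) and $w_2\le w_1$,
$$E^*\Big(\hat C_\rho-\int_S\Phi p\Big)^2\lesssim N^{-1}(1+w_1)(1+w_2)\lesssim\theta^2\rho^2 .$$
The number of cubes is bounded. It therefore remains to prove
$$\int q\{(2D_{h_1}-D_{h_2})D_{h_2}-D^2\}=O(\rho), \tag{A.6}$$
$$\int q(\hat D_\eta\hat D'_{h_2}-D_\eta D_{h_2})\preceq\rho,\qquad\eta\in\{h_1,h_2\}. \tag{A.7}$$
We shall use the following consequence of (3.2) and the Lipschitz continuity of $p$:
$$\|q(\cdot-u)-q\|_1\lesssim|u|. \tag{A.8}$$

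*Step 3: proof of (A.6).* The expression in braces equals $-(D_{h_2}-D)^2+2D_{h_2}(D_{h_1}-D)$. Its first term is $O(h_2^{2s-4})=O(\rho)$.

For the second, let $T\psi(x)=\int M(u)\psi(x+h_1u)\,du$ and $\zeta=D-TD$. Then $\|\zeta\|_\infty\lesssim h_1^{s-2}$, and the definition of $H$ gives $D-D_{h_1}=\zeta-T\zeta$. The function $\chi=qD_{h_2}$ also satisfies (A.8). Therefore
$$\Big|\int\chi(D-D_{h_1})\Big|=\Big|\iint M(u)\{\chi(x)-\chi(x-h_1u)\}\zeta(x)\,dx\,du\Big|\lesssim h_1^{s-1}=\rho .$$

*Step 4: proof of (A.7).* For bounded $\psi$,
$$G_\eta*(q\psi)(y)=\int G_\eta(u)\{q(y-u)-q(y)\}\psi(y-u)\,du+q(y)\,(G_\eta*\psi)(y). \tag{A.9}$$
Let $\Omega_\eta(y)=\int|G_\eta(u)|\,|q(y-u)-q(y)|\,du$. Then $\|\Omega_\eta\|_\infty\lesssim\eta^{-2}$, and $\|\Omega_\eta\|_1\lesssim\eta^{-1}$ by (A.8). Hence $\|\Omega_\eta\|_2^2\lesssim\eta^{-3}$.

If $\psi$ is $D_{h_1}$ or $D_{h_2}$, then $|G_\eta*\psi|\lesssim\eta^{-1}$, because $\psi$ is Lipschitz and $\int G_\eta=0$. For these $\psi$, (A.9) yields
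$$\|G_\eta*(q\psi)\|_1\lesssim\eta^{-1},\qquad\|G_\eta*(q\psi)\|_2^2\lesssim\eta^{-3}. \tag{A.10}$$

Expanding the left side of (A.7) gives eight terms.

(a) Four terms have exactly one random factor. Up to primes, they have the forms
$$\int q\psi e_\eta=\int e\;G_\eta*(q\psi),\qquad\int q\psi\xi_\eta=\xi\{G_\eta*(q\psi)\},$$
with $\psi$ as in (A.10) and $\eta\ge h_1$. The first is $\preceq h_1^s\eta^{-1}\le\rho$. The second has second moment $\lesssim\theta^2\rho^\mu h_1^{-3}\le\theta^2\rho^2$.

(b) By independence, $\int qe_\eta e'_{h_2}\preceq h_1^{2s-4}\le\rho$.

(c) Write $\int q\xi_\eta e'_{h_2}=\xi\{G_\eta*(qe'_{h_2})\}$ and condition on the primed blocks. By (A.4), Young's inequality and (A.5), the second moment is
$$\lesssim\theta^2\rho^\mu h_1^{-4}h_1^{2s-4}\le\theta^2\rho^\mu h_1^{-3}\le\theta^2\rho^2.$$
The term $\int qe_\eta\xi'_{h_2}$ is bounded in the same way, with the two groups of blocks exchanged.

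(d) The last term is $\xi\{G_\eta*(q\xi'_{h_2})\}$. Apply (A.9) with $\psi=\xi'_{h_2}$, and use $G_\eta*\psi=H_\eta*\Delta\psi$. Minkowski's inequality and (A.5) give
$$E^*\{G_\eta*(q\xi'_{h_2})(y)\}^2\lesssim w_2\{\Omega_\eta^2(y)+h_2^{-4}q^2(y)\}.$$
Integrate over $y$ and apply (A.4) conditionally. The second moment of the term is $\lesssim\theta^2\rho^\mu w_2(h_1^{-3}+h_2^{-4})$, which is $\lesssim\theta^2\rho^2$ by Lemma A.1(iii).

This proves (A.7). Q.E.D.

**Proof of Corollary 3.1.** Let $k$ be the largest integer with $\rho_k\ge r$. Since $n^{-1/2}\le r\le1$, we have $0\le k\le\log_2n$, and $\rho_k<2r$. For $l\le k$ put $U_l=(|\hat B_{\rho_l}-B|-A\rho_l)_+$, so that $E^*U_l^2\lesssim r^2$.

For $1\le l\le k$, the $l$th increment in (3.7) has absolute value at most $3A\rho_l+U_l+U_{l-1}$. Truncation therefore changes it by at most
$$(U_l+U_{l-1}-A\rho_l)_+\le(U_l+U_{l-1})^2/(A\rho_l).$$
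The truncated increments with $l>k$ sum to at most $4A\rho_k$ in absolute value. Hence
$$E^*|\hat B-B|\le5A\rho_k+E^*U_k+c\sum_{l=1}^kr^2/\rho_l\lesssim r .$$
The proof for $\hat C$ is identical. Q.E.D.

**Proof of Theorem 2.1.** The projection interval contains $B$ and $C$. So $|\hat h/h_{opt}-1|$ is bounded by a constant, and also by $c(|\hat B-B|+|\hat C-C|)$. When the blocks are independent, Corollary 3.1 and Lemma 3.1 bound its expectation by $c(r+1/N)\lesssim r$. Markov's inequality then gives the tail bound $c/\lambda$.

Separating the blocks one at a time shows that their true joint law is within total variation distance $11\beta(m)$ of the product of their laws. Both assertions follow. Q.E.D.

**Proof of Theorem 2.2.** Take $S=[0,1]^d$ and i.i.d. standard normal errors independent of the design.

For each term $t$ of (2.2) that can be the maximum, we give two priors with two properties. Their data mixtures are within total variation distance $1/4$. With prior probability at least $7/8$ each, they place $\log(B/C)$ in two sets separated by a constant multiple of $t$. Testing by the nearer set shows that any selector then has relative error at least $c't$ with probability at least $(1-1/4-2/8)/2=1/4$ under some law in the support of a prior.

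Below, $c_0>0$ is a sufficiently small constant, and Kullback–Leibler bounds are converted by Pinsker's inequality. After a smooth cutoff away from $S$, all the functions used satisfy (A2) for large $L$. Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. When $1/b$ is an integer, divide $S$ into cells of side $b$. Let $\psi_k$ be the copy of $\psi$ on cell $k$ obtained by translating and rescaling its argument.

*The first term.* Use an i.i.d. uniform design, which satisfies (A4) for every $N$, and $g=1$. Let $f_0=x_1^2/2$, so that $C=1$. Compare it with $f_0+c_0b^su(x_1/b)$, where $b=n^{-1/(2s+1)}$ and $u$ is smooth, supported in $(-1,1)$, with $u'(0)=-1$. The divergence is $O(c_0^2nb^{2s+1})=O(c_0^2)$. The functional $C$ increases by at least
$$2c_0b^{s-2}\int_0^1u''(x/b)\,dx=2c_0b^{s-1}.$$

*The second term.* For $d\ge8$ this term is at most the fourth, because $\gamma\le s-2$. So let $d<8$, and keep the design and $g$ as above. We use the standard hypercube argument, with $1/b=\lceil n^{2/(4s+d)}\rceil$.

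Compare $f_0$ with $f_0+u_\sigma$, where $u_\sigma=c_0b^s\sum_k\sigma_k\psi_k$ and the $\sigma_k$ are independent symmetric signs. Since $\int\Delta\psi=0$, every alternative has $C=1+c_0^2b^{2s-4}\int(\Delta\psi)^2$. With $\sigma'$ an independent copy of $\sigma$, the chi-square divergence satisfies
$$1+\chi^2=E\Big(\int_Se^{u_\sigma u_{\sigma'}}\Big)^n=E\Big(1+a_0+a_1\sum_k\sigma_k\sigma_k'\Big)^n\le\exp\big(na_0+n^2a_1^2b^{-d}/2\big).$$
Here the even and odd parts of the exponential give $0\le a_0\lesssim c_0^4b^{4s}$ and $0\le a_1\lesssim c_0^2b^{2s+d}$. Because $n^2b^{4s+d}\le1$ and $d<4s$, the exponent is $O(c_0^4)$.

*The dependent design.* For the last two terms, let $X_i$ be the stationary chain that takes a fresh draw from $p$ with probability $\pi=2N/(n+N)$, and otherwise stays where it is. Every nonconstant function of the chain has autocorrelations $(1-\pi)^k$. Since $2/\pi-1=n/N$, (A4) holds. Also $\beta(k)\le(1-\pi)^k\le e^{-kN/n}$.

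The number $J$ of independent draws in the sample has law $1+\mathrm{Bin}(n-1,\pi)$, so $EJ^2\lesssim N^2$. We may reveal the refreshment times, whose law does not depend on $f$, $g$ or $p$.

*The third term.* Take $f=x_1^3/6$ and $g=1$. Compare $p=1$ with $p=1+c_0N^{-1/2}(2x_1-1)$. The divergence is $O(c_0^2EJ/N)=O(c_0^2)$, while $C$ moves from $1/3$ by $c_0N^{-1/2}/6$.

*The fourth term.* We may assume $d>2\gamma$, since otherwise the third term dominates. We adapt the paired perturbations of Robins et al. (2009) so that they remain hard to distinguish even when each $g(X_i)$ is observed exactly. This is needed because repeated design points give accurate information about $g$.

Let $1/b=\lceil N^{2/(2\gamma+d)}\rceil$ and $t_0=c_0b^\gamma$. Choose a smooth $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $\varphi=1$ on the support of $\psi$. Define $\varphi_k$ like $\psi_k$. Take $f=f_0$ and $g=(2+\sum_k\sigma_k\psi_k)^{1/2}$, with independent signs $\sigma_k$.

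- Under prior 0, $E\sigma_k=t_0$ and $p=1$.
- Under prior 1, $E\sigma_k=0$ and $p=1+t_0\sum_k\sigma_k\varphi_k$.

Always $C=1$. The prior means of $B$ differ by $t_0\int\psi$, and its prior standard deviations are at most $b^{d/2}=o(t_0)$. For large $N$, Chebyshev's inequality gives the required separation, of order $N^{-2\gamma/(2\gamma+d)}$.

Reveal the $J$ draws and the exact value of $g$ at each. The sample can be generated from this information and the refreshment times. Every cell has probability $b^d$ whatever the signs, so we may condition on $J$ and the cell labels of the draws. The cells are then independent under both mixtures.

Consider a cell with one draw, at rescaled position $x$. The joint density of $(x,\sigma_k)$ is $(1+t_0\sigma_k)/2$ under prior 0, and $\{1+t_0\sigma_k\varphi(x)\}/2$ under prior 1. These agree where $\psi(x)>0$. Elsewhere the sign is not observed, and both marginal densities of $x$ equal one. So such a cell contributes no divergence.

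In a cell with $l\ge2$ draws, reveal the sign as well. The divergence is then $O\{(1+l)t_0^2\}=O\{l(l-1)t_0^2\}$. Summing over cells and taking expectations, the total divergence is
$$\lesssim t_0^2\,b^d\,E\{J(J-1)\}\lesssim c_0^2b^{2\gamma+d}N^2\le c_0^2 .$$
This completes all four cases. Q.E.D.
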